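\documentclass[11pt]{article}
\usepackage{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[parfill]{parskip}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\newcommand{\D}{\mathbf{D}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Kc}{\mathcal{K}}
\newcommand{\bmin}{\beta_{\min}}

\title{On exact recovery via conic relaxations without incoherence}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Dong (2016) showed that the semidefinite relaxation of sparse ridge regression due to Dong, Chen and
Linderoth dominates that of Pilanci, Wainwright and El Ghaoui, and characterized its exactness.
We construct a semidefinite relaxation of polynomial size that dominates both, by applying one round of
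lift-and-project to a power of the objective. For a large enough power it is exact whenever the optimal
support can be identified by fixing variables one at a time, and $\ell$ rounds are exact whenever it can be
identified by a branch-and-bound tree with $2^\ell$ leaves. Consequently one round gives exact recovery
under a restricted eigenvalue condition, with no incoherence assumption. For $k$-sparse $\pm1$ signals in
dimension $p$ and bounded noise variance, $O(k\log p)$ observations suffice for every well-conditioned
Gaussian design, while the earlier relaxations can need $(1-o(1))p$. For the standard Gaussian ensemble with
$1\ll k\ll p/\log p$, $(2+o(1))k\log(p/k)$ observations suffice, while the earlier relaxations need
$(2-o(1))k\log p$ however the ridge parameter is tuned.
\end{abstract}

\section{Old and new convex relaxations for sparse linear regression}

Let $X\in\R^{n\times p}$ be a nonzero design matrix with columns $X_j$, and let $y\in\R^n$ be a nonzero
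response. For $\rho>0$ and an integer $1\le k<p$, sparse ridge regression is the problem
\begin{equation}\label{P}
\nu^*:=\min_{\|\beta\|_0\le k}f(\beta),\qquad
f(\beta):=\frac12\|X\beta-y\|^2+\frac\rho2\|\beta\|^2. \tag{$P$}
\end{equation}
A relaxation of \eqref{P} is \emph{exact} if its value is $\nu^*$. We write $\|\cdot\|$ for the Euclidean or
operator norm, $e$ for the all-ones vector, $e_j$ for the coordinate vectors, and $\D(z)$ for the diagonal
matrix with diagonal $z$. Let $Z:=\{z\in[0,1]^p: e^Tz\le k\}$.

The Boolean relaxation of Pilanci, Wainwright and El Ghaoui \cite{PWG} is
\begin{equation}\label{PWG}
\nu_{PWG}:=\min_{z\in Z}\ \frac12y^T\left(I+\rho^{-1}X\D(z)X^T\right)^{-1}y. \tag{$SDP_{PWG}$}
\end{equation}
To state the relaxation of Dong, Chen and Linderoth \cite{DCL} in its cardinality constrained form
\cite{Dong}, put $Q:=\left[\begin{smallmatrix}y^Ty&-y^TX\\-X^Ty&\rho I+X^TX\end{smallmatrix}\right]$ and
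\begin{equation}\label{g}
g(z):=\min_{b,B}\left\{\frac12\left\langle Q,\begin{bmatrix}1&b^T\\b&B\end{bmatrix}\right\rangle:\
B\succeq bb^T,\ \begin{bmatrix}z_j&b_j\\b_j&B_{jj}\end{bmatrix}\succeq0\ \ \forall j\right\}.
\end{equation}
The relaxation is
\begin{equation}\label{DCL}
\nu_{DCL}:=\min_{z\in Z}g(z). \tag{$SDP_{DCL}$}
\end{equation}
(The bounds $z_j\le1$ are omitted in \cite{Dong}. They do not change the value, since $B_{jj}\ge b_j^2$.)
Dong \cite{Dong} proved that $\nu_{DCL}\ge\nu_{PWG}$, characterized the exactness of \eqref{DCL}, and observed
in simulations that it recovers a planted support from fewer observations.

Several relaxations have been proposed since. The sparsity-cone relaxation of Hou, Nguyen, Toh and Wang
\cite{HNTW} is equivalent to \eqref{DCL} on problem \eqref{P}. Cifuentes and Li \cite{CL} study related
relaxations and show, among other results, that the gap vanishes for Gaussian designs when
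$n\gg k^2\log p$. The rank-one relaxation of order $s$ of Atamt\"urk and G\'omez \cite{AG} adds to \eqref{DCL}
the constraints $\min\{1,\sum_{j\in T}z_j\}B_{TT}\succeq b_Tb_T^T$ for $|T|\le s$. We compare with a
relaxation that is at least as strong. Let $\nu_{loc}^{(s)}$ be the value of \eqref{DCL} when, for every
$|T|\le s$, the triple $(z_T,b_T,B_{TT})$ must lie in the closed convex hull of
\[
\left\{(z,\beta,\beta\beta^T+E):\ z\in\{0,1\}^T,\ \beta\in\R^T,\ \beta_j(1-z_j)=0\ \forall j,\ E\succeq0\right\}.
\]

We now define the new relaxation. Let $q\ge2$ be a power of two. Let $\Kc_0$ be the convex cone of all
$(a,z,t)\in\R_+\times\R^p\times\R_+$ such that $z\le ae$, $e^Tz\le ka$, and for some $b$ and $B$,
\begin{equation}\label{cone}
Y:=\begin{bmatrix}a&b^T\\b&B\end{bmatrix}\succeq0,\qquad
\begin{bmatrix}z_j&b_j\\b_j&B_{jj}\end{bmatrix}\succeq0\ \ \forall j,\qquad
\frac12\langle Q,Y\rangle\le t^{1/q}a^{1-1/q}.
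\end{equation}
This is the homogenized epigraph of $g^q$. Every point of $\Kc_0$ satisfies
\begin{equation}\label{epi}
z/a\in Z\ \text{ and }\ t\ge a\,g(z/a)^q\quad\text{if }a>0,\qquad\qquad z=0\quad\text{if }a=0.
\end{equation}
For $\ell\ge0$ set
\[
\Kc_{\ell+1}:=\bigcap_{i=1}^p\Big[\big(\Kc_\ell\cap\{z_i=0\}\big)+\big(\Kc_\ell\cap\{z_i=a\}\big)\Big],
\]
\begin{equation}\label{new}
\nu_{\ell,q}:=\big(\inf\{t:(1,z,t)\in\Kc_\ell\}\big)^{1/q}. \tag{$SDP_{\ell,q}$}
\end{equation}
The last constraint in \eqref{cone} is represented by $u_0=t$, the $2\times2$ matrix inequalities
$u_{l+1}^2\le au_l$ for $0\le l<\log_2q$, and $\frac12\langle Q,Y\rangle\le u_{\log_2q}$. So \eqref{new} is a
semidefinite program made of $(2p)^\ell$ copies of \eqref{cone}. It uses no candidate support and no upper
bound on $\nu^*$. All our recovery results take $\ell=1$, and for Gaussian designs $q$ is polynomial in $n$ and
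$p$. Our claims concern the size and strength of the program. Since $t$ is a $q$-th power, solving it
numerically would call for extended precision.

The passage from $\Kc_\ell$ to $\Kc_{\ell+1}$ is the classical lift-and-project operator \cite{BCC,LS},
extended to convex programs in \cite{SM}. Power transformations were used in \cite{LW} to close Lagrangian
duality gaps in integer programming. Our contribution is the combination of the two and the exactness
theorems that it yields. Section \ref{sec:cert} gives a certificate of exactness (Theorem \ref{thm:tree}) and
derives from it a recovery guarantee for arbitrary designs (Theorem \ref{thm:RE}). Section \ref{sec:gauss}
compares the numbers of observations that the old and new relaxations need for Gaussian designs. The longer
proofs are in the appendix.

We begin with some lower bounds on $g$.

\begin{lemma}\label{lem:dual}
Let $z\in Z$ and let $(b,B)$ be feasible in \eqref{g}. Its objective value is at least
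$\frac12\|y-Xb\|^2+\frac\rho2\tr B$, and $\tr B\ge2w^Tb-\sum_jz_jw_j^2$ for all $w\in\R^p$. Consequently
\begin{equation}\label{dual}
g(z)\ge v^Ty-\frac12\|v\|^2-\frac1{2\rho}\sum_jz_j(X_j^Tv)^2\qquad\forall v\in\R^n.
\end{equation}
\end{lemma}
\begin{proof}
The first claim follows from $B\succeq bb^T$. For the second, test the $j$-th $2\times2$ constraint on
$(w_j,-1)$ and sum over $j$. For \eqref{dual}, take $w=X^Tv/\rho$ and use
$\frac12\|y-Xb\|^2\ge v^T(y-Xb)-\frac12\|v\|^2$.
\end{proof}

\begin{proposition}\label{prop:dom}
For all $\ell$ and $q$, $\ \nu^*\ge\nu_{\ell+1,q}\ge\nu_{\ell,q}\ge\nu_{DCL}\ge\nu_{PWG}$.
\end{proposition}
\begin{proof}
Let $\beta$ be feasible in \eqref{P} and let $z$ be the indicator of its support. Then
$(1,z,f(\beta)^q)\in\Kc_0$. As $z$ is binary, writing this point as itself plus $0$ shows inductively that it
lies in every $\Kc_\ell$. Each $\Kc_\ell$ is a convex cone, so $\Kc_{\ell+1}\subseteq\Kc_\ell$. The third
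inequality follows from \eqref{epi}. The last is \cite[Proposition 1]{Dong}, and also follows by maximizing
\eqref{dual} over $v$.
\end{proof}

\section{Certificates of exactness}\label{sec:cert}

Fix a set $S$ of $k$ indices, with complement $\bar S$ and indicator vector $z^*$. Let $b^*$ minimize $f$ among
vectors supported on $S$, and put
\[
\nu_S:=f(b^*),\qquad r:=y-Xb^*,\qquad c:=X^Tr,\qquad
\lambda:=\min_{i\in S}|c_i|,\qquad\Lambda:=\max_{j\notin S}|c_j|.
\]
The normal equations give $c_S=\rho b^*_S$, $\ r=(I+\rho^{-1}X_SX_S^T)^{-1}y\ne0$, and
\begin{equation}\label{nuS}
\nu_S=\frac12\|r\|^2+\frac1{2\rho}\|c_S\|^2=r^Ty-\frac12\|r\|^2-\frac1{2\rho}\|c_S\|^2.
\end{equation}
Since $\nu_S\ge\nu^*$, a relaxation with value $\nu_S$ is exact and proves that $b^*$ solves \eqref{P}.
For \eqref{PWG} this happens if and only if $\Lambda\le\lambda$, which is the first order condition at $z^*$
(cf.\ \cite{PWG}). This is an incoherence condition: no inactive column may be more correlated with the
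residual than an active one. The certificate for \eqref{DCL} is as follows.

\begin{theorem}[Theorem 2 in \cite{Dong}]\label{thm:dong}
We have $\nu_{DCL}=\nu_S$ if and only if there are $\tilde d\in\R^p_+$ and $\tilde\lambda\ge0$ with
\[
I+\rho^{-1}X^TX\succeq\D(\tilde d),\qquad
\tilde\lambda=\tilde d_ic_i^2\ \ \forall i\in S,\qquad
\tilde\lambda\tilde d_j\ge c_j^2\ \ \forall j\notin S.
\]
\end{theorem}

Let $\Pi$ be the orthogonal projector onto the row space of $X$, and let $\mu:=\max_j\Pi_{jj}$. The average
of the $\Pi_{jj}$ is at most $n/p$. When $\mu$ is small, \eqref{DCL} and its local strengthenings still need
almost the same incoherence condition as \eqref{PWG}.

\begin{proposition}\label{prop:nec}
If $\nu_{DCL}=\nu_S$, then $(1-\mu)\Lambda\le\lambda$. If $4s\mu\le1$ and $\nu^{(s)}_{loc}=\nu_S$, then
$\Lambda\le(1+\sqrt{8s\mu})^2\lambda$.
\end{proposition}

Our certificate has no such limitation. A \emph{branching tree} is a finite binary tree in which each internal
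node chooses a variable that is not yet fixed, and its two children fix that variable to $0$ and to $1$. If a
node $F$ fixes the variables in $F_0$ to $0$ and those in $F_1$ to $1$, let
\[
d_F(a,z):=\sum_{j\in F_0}z_j+\sum_{j\in F_1}(a-z_j).
\]
We call $F$ \emph{$\delta$-pruned} if $g(z)\ge(1+\delta)\nu_S$ for all $z\in Z$ with $d_F(1,z)\le\delta$.
The \emph{Strahler number} of a leaf is $0$. That of an internal node is the larger of the numbers of its
children if they differ, and their common number plus one otherwise. A tree whose root has Strahler number
$l$ has at least $2^l$ leaves. We say that \eqref{new} \emph{recovers} $S$ if $\nu_{\ell,q}=\nu^*=\nu_S$ and
every optimal solution has $z=z^*$.

\begin{theorem}\label{thm:tree}
Let $\ell\ge1$, $\ 0<\delta\le1$ and $L:=\Lambda^2/(2\rho\nu_S)$. Suppose that there is a branching tree such that
\begin{enumerate}
\item one leaf $F^*$ fixes all variables in $S$ to $1$, and the other $N$ leaves are $\delta$-pruned;
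\item every subtree hanging off the path from the root to $F^*$ has Strahler number less than $\ell$.
\end{enumerate}
Then \eqref{new} recovers $S$ whenever
\begin{equation}\label{q0}
q\ \ge\ \frac5\delta\left(N\log_2\frac2\delta+\log_2(1+L)\right).
\end{equation}
\end{theorem}

\begin{remark}
The objective of \eqref{DCL} has compact sublevel sets in $(z,b,B)$. So a node that is infeasible, or on which
the minimum of $g$ exceeds $\nu_S$, is $\delta$-pruned for some $\delta>0$. A node on which $z^*$ is the unique
minimizer of $g$ can be extended to a leaf $F^*$ by branching on the remaining variables of $S$, and this only
adds pruned leaves along the path. Hence, for large $q$, level $\ell$ is exact whenever some branch-and-bound
tree with at most $2^\ell$ leaves shows in this way that $z^*$ is the unique optimum. Up to uniqueness,
Theorem \ref{thm:dong} describes the tree with one node. Level $1$ already covers every sequence of variable
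fixings in which the opposite value is excluded by the bound $g$, given the earlier fixings. Safe screening
\cite{AGscreen} produces fixings of this kind. The relaxation does not need to know the tree or the sequence.
\end{remark}

We apply Theorem \ref{thm:tree} to the tree that branches on the variables of $S$ in turn and stops as soon as
one of them is $0$. It satisfies the hypotheses with $\ell=1$ and $N=k$ provided that
\begin{equation}\label{comb}
g(z)\ge(1+\delta)\nu_S\qquad\text{for all }z\in Z\text{ with }\min_{i\in S}z_i\le\delta.
\end{equation}
From now on $y=X\beta^*+\xi$, where $\beta^*$ has support $S$. Put
\[
\bmin:=\min_{i\in S}|\beta_i^*|,\qquad K:=\|\beta^*\|^2/\bmin^2\ \ge k.
\]
The ratio $K$ also appears in the sample size bound of \cite{PWG}. It equals $k$ when the nonzero entries have
equal magnitude.

\begin{theorem}\label{thm:RE}
Let $X$ and $\xi$ be arbitrary. Suppose that for some $\kappa>0$ and $\theta\in(0,1]$,
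\begin{equation}\label{RE}
\|Xh\|^2\ge\kappa n\|h_S\|^2\qquad\text{whenever}\quad
\frac{h^T\beta^*}{\bmin}+\|h_{\bar S}\|_1\le\theta\|h\|_1,
\end{equation}
and that
\begin{equation}\label{window}
\frac{2\|X^T\xi\|_\infty}{\theta\bmin}\ \le\ \rho\ <\ \frac{\kappa n}{8\sqrt K}.
\end{equation}
Then \eqref{comb} holds with $\delta^{-1}=\frac8\theta\big(K+\frac{\|\xi\|^2}{\rho\bmin^2}\big)$. Therefore
$(SDP_{1,q})$ recovers $S$ whenever $q$ satisfies \eqref{q0} with this $\delta$ and $N=k$.
\end{theorem}

For $\theta=\frac12$, every $h$ in the cone of \eqref{RE} satisfies
\begin{equation}\label{l1}
\|h\|_1\le2\|h_S\|_1+2\sqrt K\|h_S\|\le4\sqrt K\|h_S\|.
\end{equation}
So \eqref{RE} is a restricted eigenvalue condition of the kind introduced for the Lasso in \cite{BRT}, and the
proof adapts the basic inequality used there. Under conditions of this kind the support can also be estimated
by thresholding the Lasso \cite{MY} or by nonconvex penalties \cite{LoW}. Theorem \ref{thm:RE} gives a
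different conclusion: a single convex relaxation has no gap, and so proves global optimality in \eqref{P}.

\begin{remark}
Let $\xi=0$ and $\beta^*_S\in\{\pm1\}^S$. Then $\beta^*$ is the unique minimizer of $\|\beta\|_1$ subject to
$X\beta=y$ if and only if $h^T\beta^*+\|h_{\bar S}\|_1>0$ for all nonzero $h\in\ker X$. By compactness this
implies \eqref{RE} for some $\theta,\kappa>0$. So on every such instance that basis pursuit solves,
$(SDP_{1,q})$ is exact when $\rho$ is small enough and $q$ is then large enough.
\end{remark}

\section{Comparison of sample sizes for Gaussian ensembles}\label{sec:gauss}

Let the rows of $X$ be independent $N(0,\Sigma)$ vectors, let $\xi\sim N(0,\gamma^2I)$ be independent of $X$,
and let $\beta^*$ be deterministic. All parameters may depend on $p$, except for the constant
$\varepsilon\in(0,1)$. ``With high probability'' means with probability tending to one as $p\to\infty$.

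\subsection{Sufficient sample sizes for $(SDP_{1,q})$}

The first result allows correlated columns and holds for all signals at once.

\begin{theorem}\label{thm:corr}
There is an absolute constant $C$ with the following property. Suppose that $\Sigma\succeq\phi I$ with
$\phi>0$ and that $\Sigma_{jj}\le1$ for all $j$. Let $K_0\ge k$, $\beta_0>0$, and
\[
n\ge CK_0\left(\frac1\phi+\frac{\gamma^2}{\phi^2\beta_0^2}\right)\log p,\qquad
\rho=\frac{\phi n}{600\sqrt{K_0}},\qquad q\ge n^4.
\]
Then with high probability $(SDP_{1,q})$ recovers the support of every $\beta^*$ with $\|\beta^*\|_0=k$,
$\bmin\ge\beta_0$ and $K\le K_0$.
\end{theorem}
\begin{proof}
By \cite[Theorem 1]{RWY}, with probability at least $1-c_1e^{-c_2n}$ for absolute constants $c_1,c_2>0$,
\[
\frac{\|Xh\|}{\sqrt n}\ge\frac14\|\Sigma^{1/2}h\|-9\sqrt{\frac{\log p}n}\,\|h\|_1\qquad\forall h\in\R^p.
\]
For large $C$, this and \eqref{l1} give \eqref{RE} with $\theta=\frac12$ and $\kappa=\phi/64$. Gaussian and
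chi-squared tail bounds show that with high probability $\max_j\|X_j\|^2\le2n$, $\ \|\xi\|^2\le2n\gamma^2$ and
$\|X^T\xi\|_\infty\le3\gamma\sqrt{n\log p}$. Then \eqref{window} holds for large $C$. Moreover $\rho\ge1$,
$K\le n$ and $\gamma^2\le n\bmin^2$, so $\delta^{-1}=O(n^2)$. By \eqref{nuS},
$L\le\max_j\|X_j\|^2/\rho\le2n$. The right side of \eqref{q0} is therefore $O(n^3\log n)$. None of these events
depends on $\beta^*$.
\end{proof}

For the standard ensemble, a direct construction of dual vectors gives an explicit constant and tolerates
more noise.

\begin{theorem}\label{thm:iid}
Let $\Sigma=I$, $\ n=o(p)$ and $\rho=o(n)$. Put
\[
K_\rho:=\frac{\|\beta^*\|^2+\gamma^2n^2/\rho^2}{\bmin^2},\qquad m:=\min\left\{n,\frac{n^2}{\rho^2}\right\}.
\]
If $n\ge(2+\varepsilon)K_\rho\log(p/m)$ and $q\ge p^3$, then $(SDP_{1,q})$ recovers $S$ with high probability.
\end{theorem}

For example, let $\beta_S^*\in\{\pm1\}^S$, $\gamma=O(1)$, $k\to\infty$ and $k=o(p)$. Choose $\rho=An/\sqrt k$
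with $A=\min\{k^{1/4},\log(p/k)\}$. For $n\ge k$ we get $m=k/A^2$, $K_\rho\sim k$ and
$\log(p/m)\sim\log(p/k)$. Hence
\begin{equation}\label{BP}
n=\lceil(2+\varepsilon)\,k\log(p/k)\rceil
\end{equation}
observations suffice. To first order this is the threshold of noiseless basis pursuit \cite{DT}. Related
Gaussian computations for the $k$-support norm, which concern recovery by norm minimization, appear in
\cite{ROV}. We do not prove converses to Theorems \ref{thm:corr} and \ref{thm:iid}.

\subsection{Necessary sample sizes for the earlier relaxations}

The next result holds for all $\rho$ simultaneously, so it also applies when $\rho$ is chosen from the data.

\begin{theorem}\label{thm:lower}
Let $k\le n\le(1-\varepsilon)p$, and assume one of the following.
\begin{enumerate}
\item[(a)] $\Sigma=I$ and $n\le(2-\varepsilon)(1-n/p)^2\,k\log p$.
\item[(b)] $\gamma=0$, $k\to\infty$, $k=o(n)$, and $\Sigma=I+\frac12(ve_{j_0}^T+e_{j_0}v^T)$, where
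$v=\beta^*/\|\beta^*\|$ and $j_0\notin S$.
\end{enumerate}
Then with high probability $\nu_{DCL}<\nu_S$ for all $\rho>0$. If also $s(n+\log p)=o(p)$, then with high
probability $\nu^{(s)}_{loc}<\nu_S$ for all $\rho>0$.
\end{theorem}

Consider $\pm1$ signals. The covariance in (b) has unit diagonal and eigenvalues in $[\frac12,\frac32]$. So
$(SDP_{1,q})$ recovers $S$ from $O(k\log p)$ observations by Theorem \ref{thm:corr}, while \eqref{DCL} still
fails with $(1-\varepsilon)p$. The rank-one relaxations fail at every order $s=o(p/(n+\log p))$.

For $\Sigma=I$ and $k\log p=o(p)$, part (a) shows that \eqref{DCL} needs $(2-o(1))k\log p$ observations, as
the Lasso does for signed support recovery \cite{W}. At $k=\lceil\sqrt p\rceil$, the sparsity simulated in
\cite{Dong}, the sample size \eqref{BP} is about half of this. At $k=\lceil p/\log p\rceil$ it is $o(p)$, while
\eqref{DCL} needs $(\frac12-o(1))p$. Whenever Theorem \ref{thm:lower} applies together with Theorem
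\ref{thm:corr} or \ref{thm:iid}, we have $\nu_{DCL}<\nu_{1,q}=\nu^*$ with high probability.

\begin{remark}
The recovery theorem of \cite{PWG}, as quoted in \cite[Theorem 3]{Dong}, asserts exactness for $\rho=\sqrt n$
once $n>c_0\bmin^{-2}(\gamma^2+\|\beta^*\|^2)\log p$. In this normalization it needs a further restriction on
the noise. Take $\Sigma=I$, $\beta^*=e_1$, $\gamma=1$ and $n=\lceil\sqrt p\rceil$. The support $\{1\}$ is
optimal with high probability, because $(X_j^Ty)^2/(\rho+\|X_j\|^2)$ is of order $n$ for $j=1$ and $O(\log p)$
for all other $j$. But $\lambda\sim\sqrt n$, $\Lambda\sim\sqrt{2n\log p}$ and $\mu\to0$ in probability, so
$\nu_{DCL}<\nu^*$ by Proposition \ref{prop:nec}.
\end{remark}

\section*{Appendix}

\begin{proof}[\textbf{Proof of Proposition \ref{prop:nec}}]
Let $P:=I-\Pi$, so that $XP=0$. Choose $i\in S$ and $j\notin S$ with $|c_i|=\lambda$ and $|c_j|=\Lambda$.

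For the first claim we may assume $\mu<1$. Testing the matrix inequality of Theorem \ref{thm:dong} on $Pe_l$
gives $P_{ll}\ge\tilde d_lP_{ll}^2$, so $\tilde d_l\le(1-\mu)^{-1}$ for every $l$. Hence
$\Lambda^2\le\tilde\lambda\tilde d_j=\tilde d_i\tilde d_j\lambda^2\le(1-\mu)^{-2}\lambda^2$.

For the second claim let $A:=(1+\sqrt{8s\mu})^2$ and $h:=-b_i^*e_i+\frac{c_j}{\rho A}e_j$. We construct
$W\succeq0$ with
\begin{equation}\label{W}
XW=0,\qquad\tr W\le A\|h\|^2,\qquad W_{TT}\succeq h_Th_T^T\quad\text{for all }|T|\le s.
\end{equation}
For $E\succeq0$ and $\alpha>0$ we have $E\preceq(1+\alpha)PEP+(1+\alpha^{-1})\Pi E\Pi$. A positive semidefinite
matrix of order at most $s$ is dominated by $s$ times its diagonal. So for $|T|\le s$,
\begin{equation}\label{loc}
E_{TT}\preceq(1+\alpha)(PEP)_{TT}+s(1+\alpha^{-1})\,\D\big(\operatorname{diag}(\Pi E\Pi)\big)_{TT}.
\end{equation}
Let $\circ$ denote the entrywise product and put $x^0:=(\Pi h)\circ(\Pi h)$. Since $h$ has at most two nonzero
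entries, $e^Tx^0=h^T\Pi h\le2\mu\|h\|^2$. The nonnegative matrix $2s\,\Pi\circ\Pi$ has column sums
$2s\Pi_{ll}\le\frac12$. A Neumann series therefore gives $x\ge0$ with
\[
x=x^0+2s(\Pi\circ\Pi)x,\qquad e^Tx\le4\mu\|h\|^2.
\]
Now \eqref{loc} with $E=\D(x)$ and $\alpha=1$ reads $\D(x^0)_{TT}\preceq2(P\D(x)P)_{TT}$. Using \eqref{loc}
again with $E=hh^T$ and $\alpha=\sqrt{8s\mu}$, we see that
\[
W:=(1+\alpha)Phh^TP+2s(1+\alpha^{-1})P\D(x)P
\]
satisfies $W_{TT}\succeq h_Th_T^T$. Its trace is at most $(1+\alpha+\alpha^2+\alpha)\|h\|^2=A\|h\|^2$. This
proves \eqref{W}.

For $t\in[0,1]$ let $z=z^*+t(e_j-e_i)$, $\ b=b^*+th$, and
\[
B=bb^T+tW=(1-t)b^*b^{*T}+t(b^*+h)(b^*+h)^T+t\big(W-(1-t)hh^T\big).
\]
The vector $b^*+h$ is supported on $(S\setminus\{i\})\cup\{j\}$, and the last term is positive semidefinite on
every $T$ with $|T|\le s$. So $(z,b,B)$ satisfies the local constraints, which imply the $2\times2$ constraints
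in \eqref{g}. It is thus feasible, with objective value $f(b)+\frac{t\rho}2\tr W$. At $t=0$ this equals $\nu_S$,
and its derivative is
\[
-c_jh_j+\frac\rho2\tr W\le\frac{A\lambda^2-\Lambda^2/A}{2\rho}.
\]
If $\nu_{loc}^{(s)}=\nu_S$ the derivative is nonnegative, so $\Lambda\le A\lambda$.
\end{proof}

\begin{proof}[\textbf{Proof of Theorem \ref{thm:tree}}]
The induction on the tree follows the pattern of the size--width argument for tree-like resolution \cite{BW}.
Here the pruned nodes are expensive but feasible, and the power $q$ controls the resulting errors.

Let $d_S(a,z):=\sum_{i\in S}(a-z_i)$. For $z\in Z$ we have $\sum_{j\notin S}z_j\le d_S(1,z)$. So \eqref{dual}
with $v=r$, together with \eqref{nuS}, gives $g(z)/\nu_S\ge1-L\,d_S(1,z)$. By \eqref{epi} and the inequality
$u^q\ge1+q(u-1)$ for $u\ge0$, the linear function
\[
\Psi(a,z,t):=t/\nu_S^q-a+qL\,d_S(a,z)
\]
is nonnegative on $\Kc_0$. Put
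\[
\eta:=\frac1{(1+\delta)^q-1},\qquad M:=1+\frac1\delta,\qquad\Phi_F:=d_F+\eta\Psi.
\]
Each $\Phi_F$ is linear and nonnegative on $\Kc_0$.

\emph{Step 1: one branching.} Let $F$ have children $F'$ and $F''$, in either order, and let $l,N'\ge1$. We
claim that
\begin{equation}\label{step}
a\le(M^{N'}-1)\Phi_{F'}\ \text{ on }\Kc_{l-1}
\qquad\Longrightarrow\qquad
\Phi_{F''}\le M^{N'}\Phi_F\ \text{ on }\Kc_l.
\end{equation}
Let $z_i$ be the branching variable. Any $x\in\Kc_l$ can be written as $x'+x''$ with $x',x''\in\Kc_{l-1}$,
where $x'$ satisfies the equation ($z_i=0$ or $z_i=a$) of $F'$ and $x''$ satisfies that of $F''$. Let $a'$ be
the first coordinate of $x'$. In both cases $\Phi_{F''}(x)=\Phi_F(x)+a'$. Also
$\Phi_{F'}(x')=\Phi_F(x')\le\Phi_F(x)$, because $\Phi_F(x'')\ge0$. So $a'\le(M^{N'}-1)\Phi_F(x)$, which proves
\eqref{step}.

\emph{Step 2: pruned subtrees.} Suppose that the subtree rooted at $F$ has Strahler number at most $l$ and has
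$N_F$ leaves, all $\delta$-pruned. We show by induction on $N_F$ that
\begin{equation}\label{sub}
a\le(M^{N_F}-1)\Phi_F\qquad\text{on }\Kc_l.
\end{equation}
Let $F$ be a leaf, and assume $a>0$ since the case $a=0$ is trivial. If $d_F(a,z)>\delta a$, then
$a\le\Phi_F/\delta$. Otherwise \eqref{epi} gives $t/\nu_S^q\ge a(1+\delta)^q$, so
$a\le\eta\Psi\le\Phi_F/\delta$.

If $F$ is internal, then $l\ge1$, one child $F'$ has Strahler number at most $l-1$, and the other child $F''$
has Strahler number at most $l$. The induction hypothesis and \eqref{step} give, on $\Kc_l$,
\[
a\le(M^{N_{F''}}-1)\Phi_{F''}\le(M^{N_{F''}}-1)M^{N_{F'}}\Phi_F\le(M^{N_F}-1)\Phi_F.
\]

\emph{Step 3: the path to $F^*$.} At each internal node of this path, the child off the path satisfies
\eqref{sub} with $l=\ell-1$. Apply \eqref{step} at all these nodes. At the root $\Phi_F=\eta\Psi$, so
\[
d_S\le\Phi_{F^*}\le M^N\eta\Psi\qquad\text{on }\Kc_\ell.
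\]
For $(1,z,t)\in\Kc_\ell$ this says
\begin{equation}\label{final}
\frac t{\nu_S^q}-1\ \ge\ \left(\frac{(1+\delta)^q-1}{M^N}-qL\right)d_S(1,z).
\end{equation}
Let $u:=q\delta$. Since $N\ge1$, \eqref{q0} gives $u\ge5$, and hence $2^u-1\ge u2^{u/2}$. Also
$1+\delta\ge2^\delta$ and $M\le2/\delta$. Using \eqref{q0} again,
\[
(1+\delta)^q-1\ \ge\ q\delta\,2^{u/2}\ \ge\ q\delta\,(2/\delta)^{2N}(1+L)\ >\ qLM^N.
\]
So the coefficient in \eqref{final} is positive. Thus $t\ge\nu_S^q$, and equality forces $d_S(1,z)=0$, that is,
$z=z^*$. Since $\nu_{\ell,q}\le\nu^*\le\nu_S$, the proof is complete.
\end{proof}

\begin{proof}[\textbf{Proof of Theorem \ref{thm:RE}}]
Rescale $y$, $\beta^*$ and $\xi$ so that $\bmin=1$. Then $\nu_S\le f(\beta^*)=\frac12(\|\xi\|^2+\rho K)$, so
$\delta\nu_S\le\theta\rho/16$. Note that $\delta\le1$.

Suppose that \eqref{comb} fails. Then there are $z\in Z$, $i\in S$ with $z_i\le\delta$, and $(b,B)$ feasible in
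\eqref{g} with objective value below $(1+\delta)\nu_S$. Let $h:=b-\beta^*$. By Lemma \ref{lem:dual},
$\frac\rho2B_{ii}\le2\nu_S$, so $b_i^2\le\delta B_{ii}\le4\delta\nu_S/\rho\le\frac14$. Therefore
$|h_i|\ge\frac12$.

Let $w_j=\beta_j^*$ for $j\in S$ and $w_j=\operatorname{sign}(b_j)$ for $j\notin S$. As $z\in Z$, the sum
$\sum_jz_jw_j^2$ is at most the sum of the $k$ largest $w_j^2$, which is $K$. Lemma \ref{lem:dual} gives
\[
\tr B\ge K+2h^T\beta^*+2\|h_{\bar S}\|_1.
\]
Insert this into $\frac12\|\xi-Xh\|^2+\frac\rho2\tr B\le f(\beta^*)+\delta\nu_S$ to get
\[
\frac12\|Xh\|^2+\rho\big(h^T\beta^*+\|h_{\bar S}\|_1\big)\ \le\ \xi^TXh+\frac{\theta\rho}{16}\ \le\
\theta\rho\|h\|_1.
\]
The last step uses \eqref{window} and $\|h\|_1\ge\frac12$. So $h$ lies in the cone of \eqref{RE}, and
\[
\frac{\kappa n}2\|h_S\|^2\le\frac12\|Xh\|^2\le\rho\big(\|h_S\|_1+|h^T\beta^*|\big)\le2\rho\sqrt K\|h_S\|.
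\]
Thus $\|h_S\|\le4\rho\sqrt K/(\kappa n)<\frac12$, which contradicts $|h_i|\ge\frac12$.
\end{proof}

The remaining proofs use Lipschitz concentration in Gaussian space and on the sphere. They also use the
standard fact that, for $k\le n$, the singular values of an $n\times k$ standard Gaussian matrix lie within
$\sqrt k+u$ of $\sqrt n$ with probability at least $1-2e^{-u^2/2}$. Theorem \ref{thm:iid} needs two lemmas.

\begin{lemma}\label{lem:ridge}
If $\Sigma=I$, $k=o(n)$ and $\rho=o(n)$, then
\[
\frac\lambda{\|r\|}\ge(1-o_P(1))\sqrt{\frac n{K_\rho}}-O_P\left(\frac\rho n\sqrt{\log p}\right).
\]
\end{lemma}
\begin{proof}
Write $\beta=\beta_S^*$, $\ \omega=\rho/(n+\rho)$ and $\sigma^2=(\gamma^2+\omega^2\|\beta\|^2)/n$. The vector
$r_0:=\xi+\omega X_S\beta$ has independent $N(0,n\sigma^2)$ entries. Define $\zeta$ by
$b_S^*=(1-\omega)(\beta+\sigma\zeta)$. Since $(1-\omega)\rho=\omega n$, the normal equations give
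\[
\zeta=(n+\rho)(\rho I+X_S^TX_S)^{-1}\,\frac{X_S^Tr_0-\omega n\beta}{n\sigma},\qquad
r=r_0-(1-\omega)\sigma X_S\zeta,\qquad c_S=\omega n(\beta+\sigma\zeta).
\]
Each coordinate of $X_S^Tr_0-\omega n\beta$ is a sum of $n$ independent centered products of jointly Gaussian
variables, each product having variance at most $2n\sigma^2$. The matrix in front has norm $O_P(1)$. So
$\|\zeta\|=O_P(\sqrt k)$, and therefore $\|r\|=(1+o_P(1))n\sigma$.

Write $\zeta=u\beta/\|\beta\|+\zeta'$ with $\zeta'\perp\beta$. If $O$ is orthogonal and $O\beta=\beta$, then
replacing $X_S$ by $X_SO$ preserves the law of $(X_S,\xi)$ and replaces $\zeta$ by $O^T\zeta$. So, given its
norm, $\zeta'$ is uniform on a sphere in $\beta^\perp$ (it is zero if $k=1$). Hence
$\|\zeta'\|_\infty=O_P(\sqrt{\log p})$. For $i\in S$,
\[
\left|\beta_i+\frac{\sigma u\beta_i}{\|\beta\|}\right|\ge\bmin\left|1+\frac{\sigma u}{\|\beta\|}\right|
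\ge\bmin-\frac{\sigma|u|}{\sqrt k}.
\]
As $u=O_P(\sqrt k)$, we get $\lambda\ge\omega n\big(\bmin-\sigma\,O_P(\sqrt{\log p})\big)$. Divide by $\|r\|$,
and use $\omega\sim\rho/n$ and $\omega\bmin/\sigma\sim\sqrt{n/K_\rho}$.
\end{proof}

For $\tau>0$ let
\[
\psi(\tau):=\mathbb E\big(|N(0,1)|-\tau\big)_+^2
\le\sqrt{2/\pi}\;e^{-\tau^2/2}\int_0^\infty u^2e^{-\tau u}\,du\le2\tau^{-3}e^{-\tau^2/2}.
\]

\begin{lemma}\label{lem:gordon}
Let $U$ be an $n\times p'$ standard Gaussian matrix and $V\subseteq\R^n$ a subspace of dimension $n'$. Let
$v_0\perp V$ and $R>0$ satisfy $\|v_0\|^2+R^2\le1$, and suppose that
$\Delta:=R\sqrt{n'-1}-\sqrt{p'\psi(\tau)}>0$. With probability at least $1-2e^{-\Delta^2/4}$ there is $w\in V$
with $\|w\|\le R$ and $\|U^T(v_0+w)\|_\infty\le\tau$.
\end{lemma}
\begin{proof}
We use Gordon's min-max inequality in the form of \cite[Theorem 3]{TOH}. It states that if $\Gamma$, $\chi_1$,
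$\chi_2$ have independent standard Gaussian entries, $x$ and $w$ range over compact sets, and $\varphi$ is
continuous, then
\[
\mathbb P\Big(\min_x\max_w\ w^T\Gamma x+\varphi(x,w)<0\Big)\le
2\,\mathbb P\Big(\min_x\max_w\ \|x\|\chi_1^Tw+\|w\|\chi_2^Tx+\varphi(x,w)\le0\Big).
\]
The required $w$ exists if and only if the compact convex set
$\{U^T(v_0+w)+u:\ w\in V,\ \|w\|\le R,\ \|u\|_\infty\le\tau\}$ contains $0$. In terms of its support function,
this means
\[
\min_{\|x\|=1}\ \max_{w\in V,\ \|w\|=R}\ w^TUx+x^TU^Tv_0+\tau\|x\|_1\ \ge0.
\]
The restriction of $U^T$ to $V$ is independent of $U^Tv_0$, so we may apply Gordon's inequality conditionally on
$U^Tv_0$. The value on its right side is
\[
R\|\chi_1\|+\min_{\|x\|=1}\big\{x^T(R\chi_2+U^Tv_0)+\tau\|x\|_1\big\}
\ \ge\ R\|\chi_1\|-\big\|(|\chi_3|-\tau)_+\big\|,
\]
where $\chi_3:=(R\chi_2+U^Tv_0)/\sqrt{R^2+\|v_0\|^2}$ is standard Gaussian and independent of $\chi_1$. The last
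expression is a $\sqrt2$-Lipschitz function of $(\chi_1,\chi_3)$ with mean at least $\Delta$. It is therefore
nonpositive with probability at most $e^{-\Delta^2/4}$.
\end{proof}

\begin{proof}[\textbf{Proof of Theorem \ref{thm:iid}}]
Let $\tau:=\sqrt{2\log(p/m)}$. Since $m\le n=o(p)$, we have $\tau\to\infty$. Hence $k\le K_\rho=o(n)$,
$n\to\infty$ and $m\to\infty$. Considering the cases $m\le\sqrt p$ and $m>\sqrt p$ shows that
$m\tau^2/\log p\to\infty$. As $\rho^2/n^2\le1/m$, the error term in Lemma \ref{lem:ridge} is $o_P(\tau)$, while
$\sqrt{n/K_\rho}\ge\tau\sqrt{1+\varepsilon/2}$. Put $\varsigma:=\lambda/\tau$. There is then a constant
$\alpha\in(0,\frac14]$ such that with high probability
\[
\|r\|\le(1-2\alpha)\varsigma,\qquad\text{and all singular values of $X_S$ lie in }[\sqrt n/2,\,2\sqrt n].
\]
Condition on $(X_S,y)$ in this event. The matrix $X_{\bar S}$ remains standard Gaussian. Let
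\[
m':=\min\{n,\ \tau^2n^2/\rho^2\},\qquad R:=\alpha\sqrt{m'/n}.
\]
Then $m'\ge\min\{n,m\tau^2\}$, so $m'\ge m$ and $m'/\log(2k)\to\infty$. Also $R\le\alpha$ and
$R\le\tau\sqrt n/(4\rho)$.

\emph{Construction of the dual vectors.} For $i\in S$, let $\hat x_i$ be the unit vector in the range of $X_S$
that is orthogonal to $X_l$ for all $l\in S\setminus\{i\}$ and has $b_i^*X_i^T\hat x_i>0$. Then
$|X_i^T\hat x_i|=\|X_S^T\hat x_i\|\ge\sqrt n/2$. Let $V$ be a subspace of dimension $n-k-1$ orthogonal to $y$ and
to the range of $X_S$. Apply Lemma \ref{lem:gordon} with $U=X_{\bar S}$ and $v_0=r/\varsigma+R\hat x_i$, which is
orthogonal to $V$ and has norm at most $1-\alpha$. Since $p\psi(\tau)\le2m/\tau^3=o(m')$, we have
$\Delta=(\alpha-o(1))\sqrt{m'}$, so $2ke^{-\Delta^2/4}\to0$. Thus with high probability the lemma supplies a
vector $w_i$ for every $i\in S$.

Fix $i\in S$, and set $u:=\varsigma(R\hat x_i+w_i)$ and $v:=r+u$. Then
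\[
\|v\|\le\varsigma,\qquad\|u\|^2\le2\varsigma^2R^2,\qquad
X_l^Tv=c_l\ \ \forall l\in S\setminus\{i\},\qquad|X_j^Tv|\le\lambda\ \ \forall j\notin S.
\]

\emph{Verification of \eqref{comb} with $\delta=1/n$.} Let $z\in Z$ with $z_i\le1/n$. The sum
$\sum_{j\ne i}z_j(X_j^Tv)^2$ is at most the sum of the $k$ largest of the numbers $(X_j^Tv)^2$, $j\ne i$, and
hence at most $\|c_S\|^2$. Moreover $z_i(X_i^Tv)^2\le4\varsigma^2$. By \eqref{dual} and \eqref{nuS},
\[
g(z)-\nu_S\ge u^T(y-r)-\frac12\|u\|^2-\frac{2\varsigma^2}\rho.
\]
Here $u^T(y-r)=b_i^*X_i^Tu$ and $|b_i^*|\ge\lambda/\rho=\tau\varsigma/\rho$. So
\[
g(z)-\nu_S\ge\varsigma^2R\left(\frac{\tau\sqrt n}{2\rho}-R\right)-\frac{2\varsigma^2}\rho
\ge\frac{\varsigma^2}\rho\left(\frac{\alpha\tau\sqrt{m'}}4-2\right)\ge\frac{3\varsigma^2}\rho
\]
for large $p$. On the other hand, \eqref{nuS} gives
$\nu_S\le\frac12\varsigma^2(1+4n/\rho)\le3n\varsigma^2/\rho$. This proves \eqref{comb}.

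Finally, $2\rho\nu_S\ge\lambda^2\ge\|r\|^2$, so $L\le\max_j\|X_j\|^2\le p$ with high probability. The right side
of \eqref{q0} is $O(nk\log p)=o(p^3)$, and Theorem \ref{thm:tree} applies.
\end{proof}

\begin{proof}[\textbf{Proof of Theorem \ref{thm:lower}}]
Both relaxations have value at most $\nu_S$, so it suffices to violate the conditions of Proposition
\ref{prop:nec} for all $\rho$. Write $X=U\Sigma^{1/2}$ with $U$ standard Gaussian, and let $\Pi_U$ project onto
the row space of $U$. This subspace is uniformly distributed. So for each fixed unit vector $u$, with
probability $1-O(p^{-2})$,
\begin{equation}\label{levy}
\|\Pi_Uu\|\le\sqrt{n/p}+O\big(\sqrt{(\log p)/p}\big).
\end{equation}

\emph{Case (a).} By \eqref{levy} and a union bound, with high probability $\mu\le n/p+o(1)$ and
$\mu=O((n+\log p)/p)$. For all $\rho$ we have
\[
\lambda/\|r\|\le\|X_S\|/\sqrt k\le\sqrt{n/k}+O_P(1).
\]
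To bound $\Lambda$ from below, condition on $(X_S,y)$ and consider the curve $\rho\mapsto r/\|r\|$. Work in an
eigenbasis of $X_SX_S^T$, with eigenvalues $a_l\ge0$. There $r$ is a positive multiple of the vector with
coordinates $y_l\prod_{l'\ne l}(\rho+a_{l'})$, which are polynomials in $\rho$ of degree less than $n$. So each
coordinate of $r/\|r\|$ has constant sign, and either is constant or takes each value at most $2n$ times. Its
total variation is at most $2n$. The curve therefore has length at most $2n^2$, and contains a $(1/p)$-net with
$O(p^3)$ points.

Fix $\alpha\in(0,1)$. Since $|\bar S|\ge\varepsilon p$, for each unit vector $u$ and large $p$,
\[
\mathbb P\Big(\max_{j\notin S}|X_j^Tu|\le(1-\alpha)\sqrt{2\log p}\Big)
\le\exp\big(-p^{1-(1-\alpha)^2-o(1)}\big)\le\exp(-p^\alpha).
\]
Take a union bound over the net, and use that $\max_j\|X_j\|\le2\sqrt p$ with high probability. We obtain
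$\Lambda/\|r\|\ge(1-\alpha)\sqrt{2\log p}-o(1)$ for all $\rho$. For small $\alpha$ it follows that, with high
probability, $\lambda/\Lambda\le(1-\varepsilon/5)(1-n/p)$ for all $\rho$. This violates the first condition of
Proposition \ref{prop:nec}. If $s(n+\log p)=o(p)$, then $s\mu\to0$ and it also violates the second.

\emph{Case (b).} The row space of $X$ is the image of that of $U$ under $\Sigma^{1/2}$, and
$\ker X=\Sigma^{-1/2}\ker U$. The $j$-th diagonal entry of the projector onto a subspace is the maximum of
$w_j^2/\|w\|^2$ over that subspace. Since $\frac12I\preceq\Sigma\preceq\frac32I$, we get
\[
\Pi_{jj}\le2\|\Pi_U\Sigma^{1/2}e_j\|^2,\qquad1-\Pi_{jj}\ge\tfrac12\|(I-\Pi_U)\Sigma^{-1/2}e_j\|^2.
\]
By \eqref{levy}, with high probability $\mu=O((n+\log p)/p)$ and $1-\mu\ge\varepsilon/4$. It remains to show
that $\lambda/\Lambda\to0$ in probability, uniformly in $\rho$.

The matrix $X_S$ is standard Gaussian, and $X_{j_0}=\frac12X_Sv_S+\frac{\sqrt3}2\chi$ with $\chi$ standard
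Gaussian and independent of $X_S$. Let $H:=X_S^TX_S$. As $\gamma=0$, we have
$c_S=\rho H(\rho I+H)^{-1}\beta_S^*$. The condition number of $\rho H(\rho I+H)^{-1}$ is at most that of $H$,
which is $1+o_P(1)$. Hence $v_S^Tc_S\ge(1-o_P(1))\|c_S\|$.

The residual $r$ lies in the range of $X_S$, so $\|r\|\le2\|c_S\|/\sqrt n$ with high probability. The projection
of $\chi$ onto this range has norm $O_P(\sqrt k)$. Thus $|\chi^Tr|\le O_P(\sqrt{k/n})\,\|c_S\|$. None of these
error terms depends on $\rho$. Therefore, uniformly in $\rho$,
\[
\Lambda\ge|c_{j_0}|\ge\big(\tfrac12-o_P(1)\big)\|c_S\|\ge\big(\tfrac12-o_P(1)\big)\sqrt k\,\lambda.
\]
Since $c_S\neq0$ and $k\to\infty$, the proof is complete.
\end{proof}

\end{document}
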